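# Dynamic Sum-Radii Clustering: Improved Approximations and Metric Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Dynamic Sum-Radii Clustering, $n$ clients are assigned to facilities at each time step while the distances change. One pays for the open facilities, for the radii of the clusters, and for each reassignment. Blanchard and Schabanel (2017) gave a randomized $8\ln(4n)$-approximation and asked whether metric distances allow a constant ratio. For arbitrary distances we give a deterministic $H_n$-approximation, where $H_n\le 1+\ln n$ is the harmonic number. Its leading constant is optimal unless P = NP. For metric distances we give randomized algorithms with expected ratio $O(\sqrt{\log n\log\log n})$ in general, and $O(\log\log n)$ in trees and in Euclidean spaces of fixed dimension. We also answer the question negatively unless P = NP: every constant ratio is NP-hard to achieve, even on the real line.

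**Keywords:** Facility Location, Clustering, Evolving Metrics, LP Rounding, Hardness of Approximation

## 1 Introduction

**Context.** Clustering each snapshot of a moving population separately can produce groups that change at every step, even when the population hardly moves. Eisenstat, Mathieu and Schabanel [12] addressed this by charging for each change of facility, the whole evolution being known in advance. Blanchard and Schabanel [4] combined this charge with the sum-of-radii objective, in which the price of a cluster depends on its extent and not on its population.

**Previous work.** For the sum of distances, [12] obtained a logarithmic ratio, and An, Norouzi-Fard and Svensson [3] obtained a constant ratio in the metric case. The static metric sum-of-radii problem also has a constant ratio [7]. For its dynamic version, the best bound we know of, with or without the triangle inequality, is the ratio $8\ln(4n)$ of [4]. That paper also shows that the natural adaptation of [3] has ratio $\Omega(\log\log n)$ on metric instances, and leaves open whether another algorithm achieves a constant. The similarly named problem of [13], where clients arrive and leave in a fixed metric, is a different one.

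If changes are forbidden, the problem is a case of monotone submodular cost allocation, for which Chekuri and Ene [8] give an $H_n$-rounding. Their analysis of the Kleinberg–Tardos rounding [16] also accommodates changing costs, with ratio $O(\log nT)$ over $T$ steps. Doubly logarithmic ratios for other submodular problems are due to Bosman and Olver [5] and Abbasi et al. [1]. We borrow their preliminary sampling stage, and a discrete form of the threshold lemma of [5].

**Our approach.** For general distances, we guide the Kleinberg–Tardos rounding by a potential that has a harmonic term for each time step. For metric distances, we first serve most clients by sampling, which makes it affordable to cut the remaining time intervals into nested blocks. We round each block using a highly connected partition and random merging. For tree metrics, uncrossing also lets nested blocks share one budget.

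Our lower bound confines each client to a subtree of a tree of facilities, as in the assignment problem of [1]. We then show that such constraints can simulate arbitrary lists. The simulation uses two ideas from lower bounds in differential privacy: common prefixes with a random word [6], and a Ramsey argument [2].

Section 2 states the results. Sections 3 and 4 give the algorithms, and Section 5 the lower bound.

## 2 Definitions and Main Results

### 2.1 Definitions

**Dynamic Sum-Radii Clustering (DSRC).** The input consists of a set $F$ of $m$ facilities, a set $C$ of $n$ clients, distances $d_{ijt}\ge0$ and opening costs $f_{it}\ge0$ for $t\in[T]$, and a changing cost $g\ge0$. For $S\subseteq C$, let
$$c_{it}(S)=f_{it}+\max_{j\in S}d_{ijt},\qquad c_{it}(\emptyset)=0.$$
These functions are monotone and subadditive. A solution is a sequence of maps $\varphi_t:C\to F$. It pays the *opening cost* $\sum_{i,t}c_{it}(\varphi_t^{-1}(i))$, plus $g$ for each pair $(j,t)$ with $\varphi_t(j)\ne\varphi_{t+1}(j)$.

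An instance is *metric* if, at each time $t$, the distances come from a metric $d_t$ on $F\cup C$. Points may coincide.

We use the relaxation of [4], with equality in the assignment constraint. All variables are nonnegative, and $r$ ranges over the distances $d_{ijt}$:
$$\begin{aligned}\text{Minimize }&\sum_{i,r,t}(f_{it}+r)\,y_{irt}+g\sum_{i,j,t<T}z_{ijt}\\ \text{subject to }&\sum_i x_{ijt}=1,\quad \sum_{r\ge d_{ijt}}y_{irt}\ge x_{ijt},\quad z_{ijt}\ge x_{ij(t+1)}-x_{ijt}.\end{aligned}\tag{1}$$
Fix an optimal solution. Write its value as $\mathrm{LP}=\mathrm{LP}_o+\mathrm{LP}_c\le \mathrm{OPT}$, according to the two sums. Let $S_{it}(u)=\{j:x_{ijt}\ge u\}$. Then
$$\sum_{i,t}\int_0^1c_{it}(S_{it}(u))\,du\le \mathrm{LP}_o.\tag{2}$$
Indeed, the set of $u$ with $c_{it}(S_{it}(u))>s$ has measure $\max\{x_{ijt}:f_{it}+d_{ijt}>s\}\le\sum_{r:f_{it}+r>s}y_{irt}$, and we integrate over $s\ge0$. Throughout, empty maxima and diameters are $0$.

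### 2.2 Preprocessing

This subsection is needed only for Section 4. A *request* $e$ consists of a client, a time interval, and a probability vector $(x_{ie})_{i\in F}$. Requests of the same client always have disjoint intervals. For a set $S$ of requests, let $S_t$ be the set of clients of the requests of $S$ whose interval contains $t$, and let $c_i(S)=\sum_t c_{it}(S_t)$.

An *assignment* of a family $\mathcal R$ of requests gives each request one facility for its whole interval. The fractional cost of $\mathcal R$ is
$$\Phi(\mathcal R)=\sum_i\int_0^1c_i(\{e\in\mathcal R:x_{ie}\ge u\})\,du.$$

A *draw* picks $(i,u)\in F\times(0,1]$ uniformly and returns $S=\{e\in\mathcal R:x_{ie}\ge u\}$, with facility $i$ and cost $c_i(S)$. It contains any given request with probability $1/m$. Thus $\lambda m$ independent draws have expected total cost $\lambda\Phi(\mathcal R)$, and they miss a given request with probability at most $e^{-\lambda}$.

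A *hierarchy of height $L$* consists of partitions of $[T]$ into intervals, at levels $0,\dots,L$, each refining the next. The intervals are called *blocks*. They form a forest, in which blocks of different levels count as distinct. A family is *aligned* if each request is *attached* to one block, equal to its interval.

**Lemma 1 (Preprocessing; proof in Appendix A.1).** *Let $n,b\ge2$ be integers and $L=\lceil\log_b n\rceil$. In expected polynomial time one can compute:*

- *a hierarchy of height $L$ and an aligned family $\mathcal R$ with $\Phi(\mathcal R)\le2\,\mathrm{LP}$;*
- *a facility for every pair $(j,t)$ not covered by $\mathcal R$;*
- *a number $Y$ with $\mathbb E[Y]=O(\log b+\log L)\,\mathrm{LP}$,*

*such that any assignment of $\mathcal R$ with opening cost $X$ completes this into a solution of total cost at most $X+Y$.*

### 2.3 Our main results

**Theorem 1 (General distances).** *DSRC has a deterministic polynomial-time $H_n$-approximation.*

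For every fixed $\varepsilon>0$, the ratio $(1-\varepsilon)\ln n$ is NP-hard to achieve, by reduction from Set Cover [4, 11]. Theorem 1 therefore settles the leading constant unless P = NP. The triangle inequality lets us go below this threshold.

**Theorem 2 (Metric distances).** *For metric DSRC, a randomized algorithm with polynomial expected running time outputs a solution of expected cost $O(\sqrt{\log n\log\log n})\cdot\mathrm{LP}$.*

**Theorem 3 (Tree metrics).** *Suppose that each $d_t$ is given as a sum of $D$ tree metrics, which may depend on $t$. Then a randomized algorithm with polynomial expected running time outputs a solution of expected cost $O(D\log\log n)\cdot\mathrm{LP}$.*

Theorem 3 covers $(\mathbb R^D,\ell_1)$. Replacing the Euclidean norm by $\ell_1$ loses a factor $\sqrt D$, so the ratio is $O(\log\log n)$ in every fixed Euclidean dimension.

**Theorem 4 (Metric hardness).** *For every constant $\alpha$, approximating DSRC within $\alpha$ is NP-hard, even if all $f_{it}=0$ and all clients and facilities lie on the real line at all times.*

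## 3 Tight Approximation for the General Case

Let $U_t$ be the set of clients not yet assigned at time $t$; initially $U_t=C$. The *step* $(i,u)$ assigns $S_{it}(u)\cap U_t$ to $i$ at time $t$, for all $t$ simultaneously. Its *payment* is $\sum_tc_{it}(S_{it}(u)\cap U_t)$, plus $g$ for each $t<T$ and $j\in U_t\cap U_{t+1}$ such that the step assigns exactly one of $(j,t)$ and $(j,t+1)$.

Let $\delta_{jt}=\sum_i|x_{ij(t+1)}-x_{ijt}|\le2\sum_i z_{ijt}$. With $H_0=0$, define
$$\Psi=\sum_{i,t}\int_0^1H_{|S_{it}(u)\cap U_t|}\;c_{it}(S_{it}(u))\,du+g\sum_{t<T}\ \sum_{j\in U_t\cap U_{t+1}}\delta_{jt}.$$

> **Algorithm 1: $H_n$-approximation**
>
> 1. Solve (1).
> 2. While some pair $(j,t)$ is unassigned, perform a step that assigns at least one pair and decreases $\Psi$ by at least its payment.

**Lemma 2.** *As long as some pair is unassigned, such a step exists.*

*Proof.* Choose $(i,u)\in F\times(0,1]$ uniformly. The expected payment is at most
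$$\frac1m\Big(\sum_{i,t}\int_0^1\mathbb 1_{\{S_{it}(u)\cap U_t\neq\emptyset\}}\,c_{it}(S_{it}(u))\,du+g\sum_{t<T}\ \sum_{j\in U_t\cap U_{t+1}}\delta_{jt}\Big).$$
Each unassigned pair becomes assigned with probability $1/m$. Consider a coefficient $H_k$ in $\Psi$ with $k\ge1$. If $r$ of its $k$ pairs become assigned, it falls by at least $r/k$, which is $1/m$ in expectation. Each term $g\delta_{jt}$ disappears with probability at least $1/m$.

Hence the expected decrease of $\Psi$ is at least the expected payment. Steps that assign nothing contribute zero to both, and the other steps have positive total probability. ∎

*Proof of Theorem 1.* Only thresholds $u$ equal to some $x_{ijt}$ need to be tried, and there are at most $nT$ steps, so the running time is polynomial. The payments cover the opening cost by subadditivity. They also cover the changes, because two pairs assigned in the same step get the same facility. The cost is thus at most the initial potential, which by (2) is at most
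$$H_n\,\mathrm{LP}_o+2\,\mathrm{LP}_c.$$
For $n\ge4$ this is at most $H_n\,\mathrm{LP}$. For $n\le3$, dynamic programming over the $m^n$ assignments of each time step finds an optimal solution. ∎

## 4 Sublogarithmic Approximations for the Metric Case

### 4.1 $O(\sqrt{\log n\log\log n})$-approximation

We first round the requests attached to a single block $I$. We identify them with their clients, which are numbered, and write $\Phi$ for their fractional cost. Let $k=\lceil4\ln(4n)\rceil$. For a drawn set $S$ with facility $i$, put $w_t(S)=c_{it}(S)$ and $w(S)=\sum_{t\in I}w_t(S)$. Drawn sets are counted with multiplicity, and empty ones are ignored.

> **Algorithm 2: Rounding one block**
>
> 1. Make $2km$ draws. Start again unless every client lies in at least $k$ of the sets and their total cost $W$ is at most $8k\Phi$.
> 2. Let $\rho(P)$ be the number of sets meeting $P$. Find a partition of the clients into nonempty *parts* that minimizes $\sum_P(\rho(P)-k+\frac12)$.
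> 3. *Mark* each set independently with probability $p=\min(1,4\ln k/k)$. Link two parts if a marked set meets both. Merge each connected component into a *group*.
> 4. Assign each group to the facility of the cheapest set meeting it.

By the Chernoff bound, a client lies in fewer than $k$ sets with probability at most $e^{-k/4}\le1/(4n)$. With Markov's inequality, each trial of Step 1 succeeds with probability at least $1/2$. Step 2 takes polynomial time, since the sum of a submodular function over the parts of a partition can be minimized in polynomial time (Dilworth truncation [19, Chapter 48]).

For a part $P$, let $\mathcal T_P$ consist of the sets meeting $P$, except the $k-1$ most expensive ones. This family is nonempty. A *split* of a set is a partition into two nonempty sides, and a drawn set *crosses* the split if it meets both sides.

**Lemma 3.** *Every split of a part $P$ is crossed by at least $k$ sets, hence by a set of $\mathcal T_P$. Moreover, $\sum_P\sum_{S\in\mathcal T_P}w(S)\le2kW$.*

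*Proof.* Splitting $P$ changes the objective of Step 2 by the number of crossing sets minus $(k-\frac12)$. Optimality and integrality give the first claim.

Take $N\ge1$ parts, and let $\nu_S$ be the number of them that $S$ meets. Merging these parts does not improve the objective, so
$$\sum_S\max(\nu_S-1,0)\le(k-\tfrac12)(N-1).\tag{3}$$
Fix $s\ge0$, call a set *heavy* if its cost exceeds $s$, and let $M$ be the number of heavy sets. Consider the $N$ parts $P$ for which $\mathcal T_P$ contains a heavy set. Let $J$ count the incidences between these parts and the heavy sets. Each of these parts meets at least $k$ heavy sets, so (3) gives
$$kN\le J\le M+(k-\tfrac12)N.$$
Thus $N\le2M$ and $J\le2kM$. The families $\mathcal T_P$ together contain at most $J$ heavy sets, counted with repetition. Integrating over $s$ gives the second claim. ∎

These connections cost a factor $\Theta(k^2)$ more than our target $W/k$. We show that they are rarely needed. Among the groups that a set meets, its *owner* is the group whose smallest client is smallest. A part $P$ is *bad* if more than $k/2$ of the sets meeting $P$ are owned by groups that do not contain $P$.

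**Lemma 4.** *Each part is bad with probability at most $k^{-2}$.*

*Proof.* Fix the marks of the sets not meeting $P$, and form preliminary groups using only these marks. Every final group other than that of $P$ is a preliminary group. For $S$ meeting $P$, let $\sigma(S)$ be the smallest client in the preliminary groups that $S$ meets. Sort these sets by nondecreasing $\sigma$.

Suppose that a set $S_0$ among the first $\lceil k/2\rceil$ is marked. Then the group of $P$ contains $\sigma(S_0)$. Any other group meeting $S_0$ or a later set has only clients larger than $\sigma(S_0)$. So the group of $P$ owns $S_0$ and all later sets, and $P$ is not bad. No such $S_0$ exists with probability at most $(1-p)^{k/2}\le k^{-2}$. ∎

**Lemma 5.** *Algorithm 2 has expected opening cost at most $96(1+\ln k)\Phi$.*

*Proof.* For a group $G$ and a set $S$ meeting it, define
$$\omega_G(S)=\mathbb 1_{\{S\text{ marked}\}}+\#\{\text{bad }P\subseteq G:S\in\mathcal T_P\}+\tfrac2k\,\mathbb 1_{\{G\text{ owns }S\}},$$
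and let $B(G)=\sum_S\omega_G(S)w(S)$. The sets crossing any split of $G$ have total $\omega_G$-weight at least $1$:

- if no part is split, a marked set crosses;
- if a bad part $P$ is split, a set of $\mathcal T_P$ crosses;
- if another part is split, at least $k/2$ sets owned by $G$ cross.

Fix $t$ and an endpoint $a$ of a diameter of $G$. For $0\le r<\operatorname{diam}_t(G)$, the ball of radius $r$ around $a$ splits $G$. A set $S$ has diameter at most $2w_t(S)$, so it crosses this split for a range of $r$ of length at most $2w_t(S)$. Integrating over $r$ and summing over $t\in I$ gives $\sum_t\operatorname{diam}_t(G)\le2B(G)$.

The sets meeting any one part of $G$, bad or not, have total weight at least $1$. So the cheapest set $S$ meeting $G$ has $w(S)\le B(G)$. Serving $G$ from its facility costs at most $w(S)+\sum_t\operatorname{diam}_t(G)\le3B(G)$.

A marked set meets only one group, and each set has one owner. By Lemmas 3 and 4,
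$$\mathbb E\sum_GB(G)\le pW+k^{-2}\cdot2kW+\frac{2W}k\le32(1+\ln k)\Phi.\qquad∎$$

*Proof of Theorem 2.* Apply Lemma 1 and run Algorithm 2 on every block. The blocks of one level are disjoint in time, so their fractional costs sum to at most $\Phi(\mathcal R)$. The expected total cost is therefore
$$O\big(\log b+\log L+(L+1)\log\log n\big)\cdot\mathrm{LP}.$$
Take $b=\lceil\exp\sqrt{\ln n\ln\ln n}\,\rceil$, so that $L=O(\sqrt{\log n/\log\log n})$. ∎

### 4.2 $O(D\log\log n)$-approximation for sums of $D$ tree metrics

We now avoid paying separately for each level. Let $d_t=d_t^1+\dots+d_t^D$, and take $\mathcal R$ from Lemma 1 with $b=2$. Put $\phi(e)=\min_ic_i(\{e\})$ and
$$h(S)=\sum_t\sum_{a=1}^D\operatorname{diam}^a_t(S_t)+\frac1{L+1}\sum_{\text{blocks }I}\max\{\phi(e):e\in S\text{ attached to }I\}.$$
The function $h$ is monotone. For every facility $i$ we have
$$h(S)\le(2D+1)\,c_i(S),\tag{4}$$
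because each diameter is at most $2c_{it}(S_t)$, and the maxima of one level sum to at most $c_i(S)$. We extend $h$ to families of sets by summation.

**Lemma 6.** *Let $A,B$ be sets of requests with intervals inside a block $I$. If they share a request attached to $I$, then $h(A\cup B)+h(A\cap B)\le h(A)+h(B)$.*

*Proof.* The maxima are submodular. Fix $t\in I$ and a tree metric $d=d_t^a$. The set $A_t\cap B_t=(A\cap B)_t$ is nonempty. Let $p',q'$ realize its diameter, and let $p,q$ realize that of $A_t\cup B_t$. If $p,q$ both lie in $A_t$ or both in $B_t$, monotonicity suffices. Otherwise, say $p\in A_t$ and $q\in B_t$. The four-point condition for tree metrics gives
$$d(p,q)+d(p',q')\le\max\{d(p,p')+d(q,q'),\ d(p,q')+d(q,p')\},$$
and the right side is at most $\operatorname{diam}(A_t)+\operatorname{diam}(B_t)$. ∎

For a family $\mathcal G$, let $\mathcal G|_I$ keep in each set only the requests attached to $I$ or its descendants. Let $\beta=\lceil\ln(L+2)\rceil$.

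> **Algorithm 3: Rounding all blocks together**
>
> 1. Form the multiset $\mathcal F$ of the sets $\{e:x_{ie}\ge r/(2m)\}$, for $i\in F$ and $r\in[2m]$. Delete requests from sets until each request lies in exactly $m$ sets.
> 2. Call Cluster$(I,\mathcal F|_I)$ for each block $I$ of level $L$.
> 3. Make $\beta m$ draws. Assign each cluster to the facility of a drawn set containing its leader $e$, if there is one, and otherwise to a facility attaining $\phi(e)$. A request in several clusters follows any of them.
>
> **Cluster$(I,\mathcal G)$:**
>
> (a) While two incomparable sets share a request attached to $I$, replace them by their union and intersection.
>
> (b) Sort the sets by nonincreasing size. If $S$ contains a request attached to $I$, its *depth* is the number of sets that contain $S$ and do not come after it. Let $a_r$ be the total $h$-value at depth $r$, and $A_r=a_r+\dots+a_m$.
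>
> (c) Choose $r\in[m]$ with $a_r\le\frac\beta m\big(A_r+\frac{A_1}{L+1}\big)$. Output the sets of depth $r$ as *clusters*. In each, choose as *leader* a request attached to $I$.
>
> (d) Delete the requests of these clusters from all sets. Call Cluster$(I',\mathcal G|_{I'})$ for each child $I'$ of $I$.

**Lemma 7.** *Steps 1 and 2 run in polynomial time. They output clusters that cover $\mathcal R$ and have total $h$-value at most $4\beta(2D+1)\Phi(\mathcal R)$.*

*Proof.* Each request initially lies in $\sum_i\lfloor2mx_{ie}\rfloor\ge m$ sets. By (4) and monotonicity, $h(\mathcal F)\le2m(2D+1)\Phi(\mathcal R)$.

Each replacement in (a) preserves the number of sets containing any request, and by Lemma 6 does not increase $h(\mathcal G)$. It increases the polynomially bounded integer $\sum_S|S|^2$. After (a), the $m$ sets containing a request attached to $I$ form a chain, with depths $1,\dots,m$. So the clusters cover all requests attached to $I$, and (d) empties every set of depth at least $r$.

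Suppose that no $r$ satisfies (c). Then $\Delta=A_1/(L+1)$ is positive. With $A_{m+1}=0$, we get $A_{r+1}+\Delta<e^{-\beta/m}(A_r+\Delta)$ for all $r$. Hence $\Delta<e^{-\beta}(L+2)\Delta\le\Delta$, a contradiction.

We claim that a call at level $\ell$, together with its descendants, outputs total $h$-value at most $\frac\beta m(1+\frac{\ell+1}{L+1})h(\mathcal G)$, where $\mathcal G$ is its input. Its children receive total value at most $h(\mathcal G)-A_r$, because $h$ is additive over disjoint blocks. By induction, the output is at most
$$\frac\beta m\Big(A_r+\frac{h(\mathcal G)}{L+1}\Big)+\frac\beta m\Big(1+\frac\ell{L+1}\Big)\big(h(\mathcal G)-A_r\big),$$
which proves the claim. The total is thus at most $2\beta h(\mathcal F)/m$. ∎

*Proof of Theorem 3.* The interval of a leader contains the intervals of all requests in its cluster $K$. Once the leader is served, adding the rest of $K$ therefore costs at most $\sum_t\operatorname{diam}_t(K_t)$. The draws have expected cost $\beta\Phi(\mathcal R)$. They miss a leader $e$ with probability at most $1/(L+1)$, and in that case we pay $\phi(e)$.

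The expected opening cost is thus at most $\beta\Phi(\mathcal R)+\sum_Kh(K)$. Lemmas 1 and 7 conclude, since $L=O(\log n)$ and $\beta=O(\log\log n)$. ∎

## 5 Lower Bound for the Metric Case

The Set Cover reduction confines each client to a list of facilities by means of large distances. In a metric this fails when lists overlap. We therefore enforce the lists indirectly, in two stages.

### 5.1 A hard labeling problem

An instance of *List Labeling* has a set of labels, a set of items, a nonempty list $A_j$ of labels for each item $j$, and an explicit rational distribution on nonempty sets $E$ of items, called *hyperedges*. A labeling chooses $\sigma_j\in A_j$ for each $j$. Its cost is $\mathbb E|\sigma(E)|$, the expected number of distinct labels on a hyperedge.

**Lemma 8 (Proof in Appendix A.3).** *For every integer $\Gamma>36$ there are $K,q$ such that, on instances with label set $[K]$ and hyperedges of size at most $q$, it is NP-hard to distinguish optimum at most $9$ from optimum at least $\Gamma/4$.*

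### 5.2 Forcing the lists with a tree

In a *subtree instance*, the labels are the nodes of a rooted tree. The list of an item is the subtree of a non-root node, called its *anchor*.

**Lemma 9 (Combinatorial lemma; proof in Appendix A.2).** *For every $N$ and $\varepsilon>0$ there are $L$ and a rational distribution on strictly increasing sequences of length $N$ in $[L]$ with the following property. For any two index sets of equal size, the corresponding subsequences are within total variation distance $\varepsilon$.*

**Lemma 10.** *Fix $K,q$. An instance with label set $[K]$, hyperedges of size at most $q$ and optimum $v$ can be transformed in polynomial time into a subtree instance with optimum in $[v-1,v]$. Its hyperedges have size at most $q$, and its tree depends only on $K,q$.*

*Proof.* Let $B=2q$ and $\varepsilon=1/(2qK)$. Lemma 9 gives a random sequence
$$r_0<s_1<r_1<\dots<s_K<r_K\quad\text{in }[L].$$
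Write $s_A=(s_i)_{i\in A}$. The tree consists of the words over $[B]$ of length at most $L$, ordered by the prefix relation.

The new items are the triples $(j,\mathbf s,z)$, where $\mathbf s$ is a possible value of $s_{A_j}$ and $z$ is a word of length $\max\mathbf s$. The anchor is the prefix of $z$ of length $\min\mathbf s$. To generate a hyperedge, independently draw $E$, the sequence, and a uniform word $w\in[B]^L$. Replace each $j\in E$ by its *representative* $(j,s_{A_j},z)$, where $z$ is the prefix of $w$ of length $\max s_{A_j}$.

Given an original labeling $\sigma$, label $(j,\mathbf s,z)$ by the prefix of $z$ of length $s_{\sigma_j}$. This is feasible and has the same cost.

Conversely, fix a labeling of the new instance. Let $\lambda_j$ be the length of the longest common prefix of $w$ and the label of the representative of $j$. It is a function of $s_{A_j}$ and $w$, with three properties.

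- The anchor ensures $\lambda_j\ge\min s_{A_j}$.
- We have $\lambda_j>\max s_{A_j}$ with probability at most $1/B$, since the next letter of $w$ is independent of the representative.
- Let $i<i'$ be consecutive in $A_j$. The tuples $(s_{A_j},r_i)$ and $(s_{A_j},r_{i'-1})$ are subsequences with the extra term in the same position. Since $w$ is independent of the sequence, Lemma 9 gives
$$\Pr[r_i<\lambda_j\le r_{i'-1}]=\Pr[\lambda_j\le r_{i'-1}]-\Pr[\lambda_j\le r_i]\le\varepsilon.$$

Hence, except with probability $K\varepsilon+1/B=1/q$, we have $\lambda_j\in(r_{i-1},r_i]$ for some $i\in A_j$. In that case set $\sigma_j=i$. Otherwise call $j$ exceptional and set $\sigma_j=\min A_j$.

This is a feasible random labeling, independent of $E$. Non-exceptional items whose representatives share a label have the same $\lambda_j$, and so the same $\sigma_j$. A hyperedge has at most one exceptional item in expectation. Thus $v$ is at most the cost of the given labeling plus one. ∎

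### 5.3 Forcing the subtrees with time

**Lemma 11.** *Fix $q$ and a tree of depth $L$. From a subtree instance with $N$ items, hyperedges of size at most $q$ and optimum $v$, one can build in polynomial time a DSRC instance on the line, with all $f_{it}=0$, such that*
$$Q^Lv\le\mathrm{OPT}\le Q^L(v+1),\qquad\text{where }Q=4Nq.$$

*Proof.* The facilities are the nodes of the tree. The depth of an item is that of its anchor. An item of depth $\ell$ gives $Q^\ell$ clients, called its *copies*. Let $g=1/(4N)$ and $M=qQ^L$. We use two kinds of time steps.

- A *phase* has one step for each hyperedge $E$. The copies of the items of $E$ are at the point $\Pr[E]$, and everything else is at $0$. This step costs $\Pr[E]$ times the number of facilities serving these copies.
- The *test* $X_\ell$ is a single step. The nodes of depth $\ell$ are at distinct positive multiples of $M$. Each is joined by the facilities in its subtree and the clients whose anchors lie in that subtree. Everything else is at $0$.

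Let $Y_0$ be a phase, and let $Y_\ell$ be $Q$ repetitions of the sequence $X_\ell Y_{\ell-1}$. Each repetition is an *$\ell$-round* and contains $Q^{\ell-1}$ phases. The instance is $Y_L$. It has $Q^L$ phases and $Q^{L-\ell+1}$ tests $X_\ell$. Its size is polynomial because $L$ is fixed.

*Upper bound.* Take an optimal labeling. Keep each copy of an item of depth $\ell$ at the label of that item, except during tests $X_{\ell'}$ with $\ell'>\ell$, when it uses the root. Then tests have opening cost $0$ and phases have opening cost $v$. There are at most $2Q^{L-\ell}$ tests with $\ell'>\ell$, so the copies of one item make at most $4Q^L$ changes in total. All changes together cost at most $4NQ^Lg=Q^L$.

*Lower bound.* Since $v\le q$, we may consider a solution of cost less than $M$. At each test, it assigns every client to a facility at the same point. In particular, at $X_\ell$, the copies of an item of depth $\ell$ use facilities from its list.

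Call an $\ell$-round *spoiled* if, for some item of depth $\ell$, every copy changes facility within the round. These changes cost at least $Q^\ell g=qQ^{\ell-1}$, which is at least $v$ for each phase of the round. Different spoiled rounds account for different changes, since they involve different clients or disjoint times.

Now take a phase that lies in no spoiled round. Each item of depth $\ell$ has a copy that keeps one facility throughout the $\ell$-round containing this phase. That round starts with $X_\ell$, so this facility is in the item's list. These copies define a feasible labeling, and the phase has opening cost at least $v$. Each of the $Q^L$ phases thus accounts for cost at least $v$. ∎

*Proof of Theorem 4.* By Lemmas 8, 10 and 11, it is NP-hard to distinguish $\mathrm{OPT}\le10\,Q^L$ from $\mathrm{OPT}\ge(\Gamma/4-1)Q^L$. Take $\Gamma>40\alpha+4$. ∎

## 6 Conclusion and Open Problems

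Assuming P ≠ NP, the best ratio for general DSRC has leading term $\ln n$, while the best ratio for metric DSRC is sublogarithmic but unbounded. Our metric bounds do not match, and the reduction gives no explicit growth rate. It remains open whether $O(\log\log n)$ is optimal on the line, and whether it can be achieved in every metric. The only obstacle to extending Algorithm 3 is Lemma 6, which can fail without the four-point condition.

## References

1. F. Abbasi, M. Adamczyk, M. Bosch-Calvo, J. Byrka, F. Grandoni, K. Sornat, and A. Tinguely. An $O(\log\log n)$-approximation for submodular facility location. In *ICALP*, 2024. arXiv:2211.05474.
2. N. Alon, R. Livni, M. Malliaris, and S. Moran. Private PAC learning implies finite Littlestone dimension. In *STOC*, 2019.
3. H.-C. An, A. Norouzi-Fard, and O. Svensson. Dynamic facility location via exponential clocks. In *SODA*, 2015.
4. N. K. Blanchard and N. Schabanel. Dynamic sum-radii clustering. In *WALCOM*, 2017. hal-01424769.
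5. T. Bosman and N. Olver. Improved approximation algorithms for inventory problems. In *IPCO*, 2020. arXiv:1912.00101.
6. M. Bun, K. Nissim, U. Stemmer, and S. Vadhan. Differentially private release and learning of threshold functions. In *FOCS*, 2015.
7. M. Charikar and R. Panigrahy. Clustering to minimize the sum of cluster diameters. *J. Comput. Syst. Sci.*, 68(2), 2004.
8. C. Chekuri and A. Ene. Submodular cost allocation problem and applications. In *ICALP*, 2011. arXiv:1105.2040.
9. I. Dinur, S. Khot, G. Kindler, D. Minzer, and M. Safra. Towards a proof of the 2-to-1 games conjecture. *Theory of Computing*, 21(11), 2025.
10. I. Dinur, E. Mossel, and O. Regev. Conditional hardness for approximate coloring. *SIAM J. Comput.*, 39(3), 2009.
11. I. Dinur and D. Steurer. Analytical approach to parallel repetition. In *STOC*, 2014.
12. D. Eisenstat, C. Mathieu, and N. Schabanel. Facility location in evolving metrics. In *ICALP*, 2014.
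13. M. Henzinger, D. Leniowski, and C. Mathieu. Dynamic clustering to minimize the sum of radii. *Algorithmica*, 82(11), 2020.
14. S. Khot, G. Kindler, E. Mossel, and R. O'Donnell. Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? *SIAM J. Comput.*, 37(1), 2007.
15. S. Khot, D. Minzer, and M. Safra. Pseudorandom sets in Grassmann graph have near-perfect expansion. *Ann. of Math.*, 198(1), 2023.
16. J. Kleinberg and É. Tardos. Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields. *J. ACM*, 49(5), 2002.
17. C. Lund and M. Yannakakis. On the hardness of approximating minimization problems. *J. ACM*, 41(5), 1994.
18. E. Mossel, R. O'Donnell, and K. Oleszkiewicz. Noise stability of functions with low influences: invariance and optimality. *Ann. of Math.*, 171(1), 2010.
19. A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.

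## A Omitted Proofs

### A.1 Proof of Lemma 1 (Preprocessing)

We begin with the interval construction of [12], also used in [3, 4]. For each client $j$, scan time from left to right and take maximal intervals $I$ with $\sum_i\min_{t\in I}x_{ijt}\ge1/2$. Each interval gives a request $e$, whose vector is $(\min_{t\in I}x_{ijt})_i$ normalized to sum to $1$. Then $x_{ie}\le2x_{ijt}$ on $I$, so by (2) these requests have fractional cost at most $2\,\mathrm{LP}_o$.

If $I=[a,a']$ is not the last interval of $j$, maximality gives
$$\sum_{t=a}^{a'}\sum_iz_{ijt}\ge\sum_i\Big(x_{ij(a'+1)}-\min_{a\le t\le a'+1}x_{ijt}\Big)>\frac12.$$
So there are $n+Z$ requests, with $gZ\le2\,\mathrm{LP}_c$.

The request boundaries cut $[T]$ into at most $Z+1$ segments. The blocks of level $\ell$ are the consecutive groups of $b^\ell$ segments, the last group possibly being shorter. Make $\lambda m$ draws with $\lambda=\lceil\ln(2bL)\rceil$, and assign each request that is hit to the facility of a set containing it. Cut each missed request into maximal blocks, keeping its vector and attaching each piece at the highest possible level. These pieces form $\mathcal R$. Deleting and cutting requests does not increase the fractional cost.

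It remains to count the cuts. There are at most $Z/b^L\le Z/n$ boundaries between blocks of level $L$. Each cuts at most $n$ requests, for a total of at most $Z$ cuts; this is the batching argument of [4]. Requests with interval $[T]$ need no other cut. There are at most $2Z$ other requests. Each has at most $2(b-1)$ maximal blocks at each level below $L$, and so needs at most $2bL$ further cuts if it is missed. The expected number of further cuts is at most $2Z\cdot2bL\,e^{-\lambda}\le2Z$.

A client can change facility only at an original boundary or at a cut. Let $Y$ be the cost of the draws plus $g$ times the number of these places. Then
$$\mathbb E[Y]\le2\lambda\,\mathrm{LP}_o+4gZ\le2\lambda\,\mathrm{LP}_o+8\,\mathrm{LP}_c.\qquad∎$$

### A.2 Proof of Lemma 9 (Combinatorial lemma)

Consider the following finite zero-sum game. The minimizer picks an increasing sequence $s$ of length $N$ in $[L]$. For each of the at most $4^N$ pairs $(J,J')$ of index sets of equal size, the maximizer picks a $\{0,1\}$-valued function $\chi_{J,J'}$ on the $|J|$-subsets of $[L]$. The payoff is
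$$\sum_{J,J'}\big(\chi_{J,J'}(s_J)-\chi_{J,J'}(s_{J'})\big).$$

A mixed strategy of the maximizer amounts to a family of $[0,1]$-valued functions. Color each subset of size at most $N$ by the values of these functions on it, rounded down to multiples of $\varepsilon/4^N$. If $L$ is large enough in terms of $N$ and $\varepsilon$, Ramsey's theorem gives an $N$-set whose subsets of equal size have equal colors. Its payoff is at most $\varepsilon$.

By the minimax theorem, some rational mixed strategy of the minimizer has expected payoff at most $\varepsilon$ against every reply. The best reply earns exactly the sum of the total variation distances. ∎

### A.3 Proof of Lemma 8 (Hardness of List Labeling)

The reduction combines complementary pairs, in the spirit of [17], with the decoding of influences from [10, 14]. It uses two published theorems.

**The 2-to-1 theorem [9, 15].** A game consists of a rational distribution on the edges $e=(u,v)$ of a bipartite multigraph, with an exactly two-to-one map $\pi_e:[2R]\to[R]$ for each edge. An assignment $\gamma$ satisfies $e$ if $\pi_e(\gamma_v)=\gamma_u$, and the value of the game is the maximum probability of satisfying an edge. *For every $\eta\in(0,1/2)$ there is $R$ such that distinguishing value at least $1-\eta$ from value at most $\eta$ is NP-hard.*

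**The low-influence theorem [18, Theorem 4.4].** Let $\Omega$ be a finite set with the uniform measure. For $f:\Omega^R\to[0,1]$ with Efron–Stein decomposition $\sum_Sf_S$, let $\mathrm{Inf}_a^{\le d}(f)=\sum_{S\ni a,\,|S|\le d}\|f_S\|_2^2$. Let $\mathbb S(f)=\mathbb E[f(\xi)f(\xi')]$, where $\xi$ is uniform and $\xi'$ resamples each coordinate of $\xi$ independently with probability $1/2$. *For all $\Omega$ and $\varepsilon>0$ there are $\tau>0$ and $d$, independent of $R$, such that*
$$\max_a\mathrm{Inf}_a^{\le d}(f)\le\tau\quad\Longrightarrow\quad\mathbb S(f)\le(\mathbb Ef)^{4/3}+\varepsilon.\tag{5}$$
Here we have substituted the standard bound $\mu^{2/(1+\rho)}$ for the Gaussian $\rho$-stability of a half-space of measure $\mu$, with $\rho=1/2$.

**Parameters.** Let $\kappa=2^{-\Gamma-1}/\Gamma$. Choose $\delta>0$ and then an integer $k$ such that
$$2^{\Gamma+1}\Gamma(\Gamma+1)\,\delta^{1/3}\le\frac14,\qquad\frac4{\delta^2\kappa^2k}\le\frac14.\tag{6}$$
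Let $K=2k$ and $q=(\Gamma+1)2^k$. Take $\tau,d$ from (5) for $|\Omega|=k^2$ and $\varepsilon=\delta^{1/3}/k$. Start from a game with $\eta\le\min\{1/q,\ \tau^2/(32dk4^k)\}$.

**Construction.** The items are the triples $(v,A,\zeta)$, where $v$ is a vertex with alphabet $[2R]$, $A$ is a $k$-subset of $[K]$, and $\zeta\in A^{2R}$. The list of such an item is $A$.

For $\xi\in(A^2)^R$ and an edge $e$, let $\xi^e\in A^{2R}$ place the two entries of $\xi_a$ at the two positions of $\pi_e^{-1}(a)$, in order. A *transversal* of a perfect matching of $[K]$ is a set containing one label from each pair. A hyperedge is generated as follows.

1. Pick $u$ according to its marginal, and a uniform perfect matching $\mathcal M$ of $[K]$.
2. For each $a\in[R]$, pick independent uniform $\psi_a^0,\psi_a^1\in\mathcal M\times\mathcal M$.
3. For each transversal $A$ of $\mathcal M$, perform $\Gamma+1$ independent trials. In a trial, pick an edge $e=(u,v)$ conditionally on $u$. For each $a$, choose one of $\psi_a^0,\psi_a^1$ uniformly and independently, and let $\xi_a\in A^2$ consist of the elements of $A$ in its two pairs. Add $(v,A,\xi^e)$ to the hyperedge.

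All parameters are constants, so this distribution can be listed in polynomial time.

**Completeness.** Let $\gamma$ have value at least $1-\eta$, and label $(v,A,\zeta)$ by $\zeta_{\gamma_v}$. A trial with a satisfied edge gets a label from the four pairs in $\psi^0_{\gamma_u},\psi^1_{\gamma_u}$. Every other trial adds at most one label. The cost is at most $8+q\eta\le9$.

**Soundness.** Suppose the game has value at most $\eta$, and fix a labeling. For $i\in A$, let $f_{v,A,i}(\zeta)$ indicate that $(v,A,\zeta)$ has label $i$. Define
$$F_{u,A,i}(\xi)=\mathbb E_{e=(u,v)\mid u}\,f_{v,A,i}(\xi^e).$$
Call $u$ *regular* if $\mathrm{Inf}_a^{\le d}(F_{u,A,i})\le\tau$ for all $A,i,a$.

*Claim 1. The vertex $u$ is regular with probability at least $1/2$.*

For irregular $u$, choose a violating triple $(A,i,a)$ and set $\gamma_u=a$. Influences are convex and at most $1$. So with probability at least $\tau/2$ over $e$, the function $\xi\mapsto f_{v,A,i}(\xi^e)$ has $\mathrm{Inf}_a^{\le d}\ge\tau/2$. This influence is at most $\sum_{b\in\pi_e^{-1}(a)}\mathrm{Inf}_b^{\le2d}(f_{v,A,i})$, so one of these two terms is at least $\tau/4$.

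The influences $\mathrm{Inf}_b^{\le2d}$ of one function sum to at most $2d$. Hence, for each $v$, at most $8dk4^k/\tau$ coordinates $b$ reach $\tau/4$ for some $(A,i)$. Choose $\gamma_v$ uniformly among them, and complete $\gamma$ arbitrarily. Its expected value is at least $\Pr[u\text{ irregular}]\cdot\tau^2/(16dk4^k)$. Since this is at most $\eta$, the claim follows.

Now fix a regular $u$. Let $P(A)=\{i\in A:\mathbb EF_{u,A,i}\ge\delta\}$. The means sum to $1$, so $|P(A)|\le1/\delta$. Say that a transversal $A$ *fails* if two of its trials receive the same label outside $P(A)$.

*Claim 2. With probability at least $3/4$, less than a fraction $2^{-\Gamma-1}$ of the transversals fail.*

Given $\mathcal M$ and $A$, the vectors $\xi,\xi'$ of two trials have the distribution that defines $\mathbb S$, and their edges are independent. By (5), they receive the same label outside $P(A)$ with probability
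$$\sum_{i\in A\setminus P(A)}\mathbb S(F_{u,A,i})\le\delta^{1/3}+k\varepsilon=2\delta^{1/3}.$$
Thus $A$ fails with probability at most $\Gamma(\Gamma+1)\delta^{1/3}$. Markov's inequality and (6) give the claim.

Let $p_i$ be the fraction of transversals $A$ of $\mathcal M$ with $i\in P(A)$. Call $i$ *weak* if $p_i\le\kappa$.

*Claim 3. With probability at least $3/4$, every pair of $\mathcal M$ contains a weak label.*

Let $\bar i$ be the partner of $i$, and let $A,A'$ be independent uniform transversals of $\mathcal M$. Then
$$\mathbb E\sum_ip_ip_{\bar i}=\mathbb E\,\#\{i\in P(A):\bar i\in P(A')\}.$$
Every counted $i$ lies in $A\setminus A'$. Given $A$ and $A'$, the matching induces a uniform bijection from $A\setminus A'$ to $A'\setminus A$. With $X=|A\setminus A'|$, the conditional expectation of the count is therefore at most $1/(\delta^2X)\le2/(\delta^2(X+1))$, and is $0$ if $X=0$.

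Since $X$ is binomial with parameters $(k,1/2)$, we have $\mathbb E[1/(X+1)]\le2/k$. So $\mathbb E\sum_ip_ip_{\bar i}\le4/(\delta^2k)$. A pair with no weak label contributes more than $\kappa^2$ to the sum. Markov's inequality and (6) give the claim.

To finish, suppose that the events of Claims 2 and 3 both hold, and that the set $H$ of labels on the hyperedge has size at most $\Gamma$. Select a weak label in each pair meeting $H$. At least a fraction $2^{-\Gamma}$ of the transversals contain all the selected labels, and for these, $H\cap A$ consists only of selected labels. At most a fraction $\Gamma\kappa=2^{-\Gamma-1}$ of all transversals have a selected label in $P(A)$.

Hence $H\cap P(A)=\emptyset$ for at least a fraction $2^{-\Gamma-1}$ of the transversals. Each of these fails, because two of its $\Gamma+1$ trials share a label of $H$. This contradicts the event of Claim 2.

For regular $u$, the hyperedge therefore has more than $\Gamma$ labels with probability at least $1/2$. By Claim 1, the labeling costs at least $\Gamma/4$. ∎
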